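# Minima That Are Sharp In Every Curved Direction Can Generalize

Claude

*Autonomous unpublished manuscript*

## Abstract

Rescaling the neurons of a rectified network changes the curvature of the loss and leaves the predictions intact. Dinh et al. (2017) deduced that, at a minimum whose Hessian has rank $r$, at least $r-\min_k n_k$ eigenvalues can be made arbitrarily large, where $n_k$ is the number of weights in layer $k$. Under the same hypotheses, we show that all $r$ can, at a rate in the parameter norm whose exponent is optimal. Under a rank condition that holds when the training examples have independent features, every sufficiently large and separated list of $r$ numbers is *exactly* the nonzero spectrum of an equivalent minimum. We also settle the case of random subspace sharpness, which Dinh et al. left open. With biases or several outputs, we give an exact formula for the number of eigenvalues that can diverge, and the optimal replacement for $\min_k n_k$ at minima without zero parameters.

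## 1 Introduction

A common explanation for the generalization of deep networks is that training finds flat minima (Hochreiter & Schmidhuber, 1997; Keskar et al., 2017). Dinh et al. (2017) objected that flatness depends on how a function is represented. Their strongest Hessian result concerns a bias-free rectified network with scalar output and $n_k$ weights in layer $k$. It states that any minimum with a Hessian of rank $r$ can be rescaled, without changing its predictions, so that $r-\min_k n_k$ eigenvalues exceed any given bound.

Later work has mostly taken two routes. One designs measures that rescaling cannot change (Tsuzuku et al., 2020; Kwon et al., 2021; Petzka et al., 2021; Miyagawa, 2026). The other studies the flattest minima, according to the top eigenvalue (Mulayoff & Michaeli, 2020; Marion & Chizat, 2024) or the trace (Wen et al., 2023; Vardhan et al., 2026). To our knowledge, $r-\min_k n_k$ has remained the best general bound on the number of directions that can be sharpened.

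That bound leaves three gaps. First, a least squares interpolator of $N$ examples has $r\le N$, so the bound is empty once every layer has at least $N$ weights. Second, it does not address the *shape* of the spectrum, which has itself been proposed as a predictor of generalization (Zhang et al., 2025). Third, Dinh et al. report that they could not extend their argument to the random subspace sharpness of Keskar et al. (2017).

We address these gaps in Section 4. The starting point is that rescaling directions lie in the kernel of the Hessian, so the layer that pays for a rescaling may carry no rank of its own. This removes the term $\min_k n_k$ (Theorems 1 and 2). Rescaling neurons separately then controls the eigenvalues one by one (Theorem 3) and makes the loss sharp along almost every line (Theorem 4). Section 5 determines how many eigenvalues can diverge when there are biases or several outputs (Theorems 5 and 6).

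## 2 Definitions of sharpness

Throughout, the loss $L$ depends on the parameter $\theta\in\mathbb R^n$ only through the prediction function $f_\theta$. Parameters with the same prediction function are *observationally equivalent*, and they have the same test error.

**Definition 1.** A local minimum $\theta$ is *regular* if, for some symmetric matrix $H$,
$$L(\theta+\delta)=L(\theta)+\tfrac12\delta^\top H\delta+o(\|\delta\|^2).$$
We call $H$ its Hessian and write $r=\operatorname{rank}H$.

Every twice differentiable local minimum is regular, and $H$ is positive semidefinite. We list eigenvalues as $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros. Norms are Euclidean.

**Definition 2.** For a continuous loss $L\geq0$, the *$\epsilon$-sharpness along $\zeta\in\mathbb R^n$* is
$$S_\epsilon(\theta,\zeta)=\max_{|s|\le\epsilon}\frac{L(\theta+s\zeta)-L(\theta)}{1+L(\theta)}.$$

Keskar et al. (2017) draw a random $n\times p$ matrix $W$ and maximize the same ratio over the points $\theta+Wz$ with $|z_j|\le\epsilon(1+|(W^+\theta)_j|)$. Their *random subspace sharpness* is therefore at least $S_\epsilon(\theta,\zeta)$, where $\zeta$ is the first column of $W$.

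## 3 Properties of rescaled rectified networks

**Definition 3.** A rectified network with $K\ge2$ layers and widths $d_0,\dots,d_K$ computes
$$h_0=x,\qquad h_k=\phi(h_{k-1}\theta_k+b_k)\quad(1\le k<K),\qquad f_\theta(x)=h_{K-1}\theta_K+b_K,$$
where $\phi(z)=\max(z,0)$ entrywise. A *bias-free* network has no $b_k$. We write $\bar h_k=(h_k,1)$ if there are biases and $\bar h_k=h_k$ otherwise.

Let $V_k$ be the set of neurons in hidden layer $k$, and let $V=\bigcup_kV_k$. We merge the inputs, the outputs and the constant that feeds the biases into one vertex $o$. The parameters then form the edge set $E$ of a directed multigraph on $V\cup\{o\}$, in which output biases are loops. This graph is also used by Nurisso et al. (2026) and Leroy et al. (2026).

The vector of parameters entering $v$, including its bias, is $\theta_{\to v}$. For $v\in V_{K-1}$, its vector of output weights is $a_v$.

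**Definition 4** (Neyshabur et al., 2015). A *rescaling* is a vector $\alpha\in(0,\infty)^V$, extended by $\alpha_o=1$. The *gain* of an edge $e:u\to v$ is $g_e=\alpha_u/\alpha_v$. We set $D_\alpha=\operatorname{diag}(g_e)$ and $T_\alpha\theta=D_\alpha^{-1}\theta$.

For $t\in\mathbb R^V$, extended by $t_o=0$, put $\xi(t)_e=\theta_e(t_v-t_u)$. Let $\Xi$ be the space of all the vectors $\xi(t)$. The following facts are known (Dinh et al., 2017; Kunin et al., 2021).

**Lemma 1.** *The parameters $\theta$ and $T_\alpha\theta$ are observationally equivalent. If $\theta$ is a regular minimum, so is $T_\alpha\theta$, and its Hessian $H_\alpha=D_\alpha HD_\alpha$ has rank $r$. Moreover $\Xi\subseteq\ker H$.*

*Proof.* By homogeneity of $\phi$ and induction on the layers, $T_\alpha$ multiplies the activation of $v$ by $\alpha_v$ and preserves the output. Hence $L(T_\alpha\theta+\delta)=L(\theta+D_\alpha\delta)$, which gives $H_\alpha$. For $\alpha=\exp(st)$ we have $T_\alpha\theta=\theta+s\xi(t)+O(s^2)$. The loss is constant along this curve, so $\xi(t)^\top H\xi(t)=0$. Since $H\succeq0$, it follows that $H\xi(t)=0$. ∎

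Fix a factorization $H=J^\top J$, with columns $J_e$. For $A\subseteq E$, let $H[A]$ be the principal submatrix on $A$ and put
$$\rho(A)=\operatorname{rank}H[A]=\dim\operatorname{span}\{J_e:e\in A\}.$$
The nonzero eigenvalues of $H_\alpha$ are those of
$$G_\alpha=\sum_{e\in E}g_e^2J_eJ_e^\top .$$
For the least squares loss $\frac12\sum_i\|f_\theta(x_i)-y_i\|^2$, any interpolator with no zero hidden preactivation on the data is a regular minimum. In that case we take $J$ to be the Jacobian of the predictions.

The next estimates are of a kind familiar for diagonally scaled matrices (Stewart, 1984; Usevich & Barthelmé, 2024).

**Lemma 2.** *Let $s>0$.*

1. *If $H[I]$ is nonsingular and $g_e\ge s$ on $I$, then $\lambda_{|I|}(H_\alpha)\ge s^2\lambda_{\min}(H[I])$.*
2. *If $\rho(\{e:g_e>s\})<i$, then $\lambda_i(H_\alpha)\le s^2\lambda_1(H)$.*

*Proof.* The first claim is Cauchy interlacing applied to $H_\alpha[I]$. For the second, the terms of $G_\alpha$ with $g_e>s$ sum to a matrix of rank less than $i$. The other terms sum to a matrix of norm at most $s^2\lambda_1(H)$. Weyl's inequality gives the claim. ∎

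For $F\subseteq E$, let $c(F)$ be its *cycle rank*, that is, $|F|$ minus the size of a largest forest in $F$. Directions are ignored, and loops and pairs of parallel edges count as cycles. We call a regular minimum *rigid* if it has no zero coordinate and $\ker H=\Xi$.

**Lemma 3.** *At a regular minimum with no zero coordinate, $r-\rho(E\setminus F)\le c(F)$ for every $F\subseteq E$. At a rigid minimum, equality holds.*

*Proof.* Let $\pi_F$ be the projection onto the coordinates in $F$. The space $\ker H$ has dimension $n-r$. Its subspace on which $\pi_F$ vanishes has dimension $n-|F|-\rho(E\setminus F)$. Therefore
$$r-\rho(E\setminus F)=|F|-\dim\pi_F(\ker H)\le|F|-\dim\pi_F(\Xi),$$
with equality at a rigid minimum. As no $\theta_e$ vanishes, $\dim\pi_F(\Xi)$ is the rank of the incidence map $t\mapsto(t_v-t_u)_{e\in F}$. That rank is the size of a largest forest in $F$. ∎

**Lemma 4.** *If $d_0,\dots,d_{K-1}\ge2$, then, with or without biases, some finite least squares problem has a rigid interpolating minimum at which no hidden preactivation vanishes on the data.*

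We need Lemma 4 only to show that our bounds are tight. With biases, it follows from the functional dimension theorem of Grillo & Montúfar (2026), which extends Grigsby et al. (2023). Appendix A gives a direct proof covering both cases.

## 4 Deep rectified networks and sharp minima

### 4.1 Hessian-based measures

**All directions.** The first theorem has the hypotheses of Dinh et al. (2017). It assumes nothing about widths, data or genericity.

**Theorem 1.** *Let $\theta$ be a regular minimum of a bias-free network with scalar output. Put*
$$\mu=\max\{\|\theta_{\to v}\|^2/a_v^2:\ v\in V_{K-1},\ a_v\ne0\},$$
*with $\mu=0$ if the set is empty. For every $\beta\ge1$ there is a rescaling $\alpha$ such that $\|T_\alpha\theta\|\le\beta^{K-1}\|\theta\|$ and*
$$\lambda_i(H_\alpha)\ge\frac{\beta^2}{1+\mu}\,\lambda_i(H)\qquad\text{for all }i.$$
*In particular, for every $M$, some observationally equivalent minimum has all its $r$ nonzero eigenvalues greater than $M$.*

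*Proof.* Let $Z=\{v\in V_{K-1}:a_v=0\}$. Set $\alpha_v=\beta$ on $Z$ and $\alpha_v=\beta^{-k}$ on $V_k\setminus Z$. Let $F$ consist of the edges entering $Z$ and the output edges of $V_{K-1}\setminus Z$. The gain is $\beta^{-(K-1)}$ on $F$ and $\beta$ elsewhere. This proves the norm bound.

If $e$ enters $Z$, changing $\theta_e$ alone does not change $f_\theta$. Hence $\|J_e\|^2=H_{ee}=0$.

If $e'$ is the output edge of $v\in V_{K-1}\setminus Z$, then Lemma 1, with $t$ the indicator of $v$, gives
$$a_vJ_{e'}=\sum_{e\text{ entering }v}\theta_eJ_e .$$
Taking inner products with an arbitrary vector and applying Cauchy–Schwarz, we obtain
$$J_{e'}J_{e'}^\top\preceq\mu\sum_{e\text{ entering }v}J_eJ_e^\top .$$
For different $v\in V_{K-1}\setminus Z$, these sums run over disjoint subsets of $E\setminus F$. Consequently
$$JJ^\top\preceq(1+\mu)\sum_{e\notin F}J_eJ_e^\top\preceq(1+\mu)\beta^{-2}G_\alpha ,$$
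and the eigenvalue inequalities follow. ∎

When $Z$ is empty, this is the layerwise transformation of Dinh et al. The improvement comes from the relation between the columns of $J$. The count $r$ is optimal because rescaling preserves rank.

**The cost in norm.** In Theorem 1, the smallest nonzero eigenvalue is at least a constant times $\|T_\alpha\theta\|^{2/(K-1)}$. By Lemma 4 and the next theorem, no larger exponent is valid in general.

**Theorem 2.** *Consider a bias-free network with scalar output, $d_0\ge2$ and hidden widths at least $3$. At a rigid minimum, every rescaling satisfies*
$$\lambda_r(H_\alpha)\le\lambda_1(H)\left(\frac{\|T_\alpha\theta\|}{\min_v|a_v|}\right)^{2/(K-1)}.$$

*Proof.* Define $s>0$ by $s^{K-1}=\|T_\alpha\theta\|/\min_v|a_v|$. The rescaled output weights are $a_v/\alpha_v$, so $1/\alpha_v\le s^{K-1}$ on $V_{K-1}$.

Suppose that $F=\{e:g_e\le s\}$ is a forest. Call a neuron *reached* if some directed path from an input to it avoids $F$. Every neuron of $V_1$ is reached, because $F$ contains at most one of its $d_0$ parallel incoming edges. If two neurons of $V_{k-1}$ are reached, at most one neuron of $V_k$ is not, since otherwise $F$ would contain a 4-cycle. By induction, at least two neurons are reached in every hidden layer.

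Multiplying the gains along a path that reaches $v\in V_{K-1}$ gives $1/\alpha_v>s^{K-1}$, a contradiction. Thus $c(F)\ge1$. Lemma 3 gives $\rho(E\setminus F)<r$, and Lemma 2 finishes the proof. ∎

### 4.2 The shape of the spectrum

Theorem 1 leaves open whether a scale-free statistic, such as the condition number or the entropy of the normalized eigenvalues, could resist rescaling. We now show that the eigenvalues can be chosen individually.

**Definition 5.** Consider a network with scalar output, with or without biases. A *spine* consists of an index $1\le k_0\le K-1$ and one neuron $v_k\in V_k$ for each $k_0<k<K$. We let $v_K$ be the output. The other hidden neurons in layers $k\ge k_0$ are *free*. The *rib* of a free neuron $u\in V_k$ is the edge $u\to v_{k+1}$. A regular minimum with $r\ge1$ is *tunable* if, for some spine, the set $B$ of ribs has $\rho(B)=r$.

For $k_0=K-1$, the ribs are the output weights. Take a least squares interpolator of $N$ examples with nonzero hidden preactivations. If its feature vectors $h_{K-1}(x_i)$ are linearly independent, then it is tunable and $r=N$. Longer spines allow narrow layers to pool their neurons.

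**Theorem 3.** *For every tunable minimum there is a constant $\Gamma\ge1$ with the following properties. Let $\Lambda_1\ge\dots\ge\Lambda_r\ge\lambda_1(H)$.*

1. *Some rescaling satisfies $\Lambda_i/\Gamma\le\lambda_i(H_\alpha)\le\Lambda_i$ for all $i\le r$.*
2. *If also $\Lambda_i\ge\Gamma\Lambda_{i+1}$ for all $i<r$, then some rescaling satisfies $\lambda_i(H_\alpha)=\Lambda_i$ for all $i\le r$.*

*Proof.* List the ribs as $e_1,e_2,\dots$, with later layers first, and put
$$\iota(l)=\max\{1,\rho(\{e_1,\dots,e_l\})\}.$$
Let $I_i$ consist of the first $i$ ribs at which the rank increases. Set
$$\lambda_-=\lambda_{\min}(H[I_r])>0,\qquad\lambda_+=\lambda_1(H),\qquad\Gamma=\lambda_+/\lambda_- .$$
Given $y_1\ge\dots\ge y_r\ge1$, let $\alpha(y)$ equal $y_{\iota(l)}$ at the tail of $e_l$, and $1$ at every vertex that is not free.

The rib $e_l$ has gain $y_{\iota(l)}$. Every other edge $u\to v$ has gain at most $1$. Indeed, if $u$ is not free, then $\alpha_u=1\le\alpha_v$. If $u$ is free and the edge is not its rib, then $v$ is a free neuron of the next layer. The rib of $v$ is listed earlier than that of $u$, so $\alpha_v\ge\alpha_u$.

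On $I_i$ the gains are at least $y_i$, and $\lambda_{\min}(H[I_i])\ge\lambda_-$ by interlacing. An edge with gain greater than $y_i$ is a rib $e_l$ with $\iota(l)<i$, and these ribs together have rank less than $i$. Lemma 2 therefore gives
$$\lambda_-y_i^2\le\lambda_i(H_{\alpha(y)})\le\lambda_+y_i^2\qquad(i\le r).\tag{1}$$
Choosing $y_i=\sqrt{\Lambda_i/\lambda_+}$ proves the first claim.

For the second, consider the box
$$Y=\prod_{i=1}^r\Big[\sqrt{\Lambda_i/\lambda_+},\ \sqrt{\Lambda_i/\lambda_-}\Big].$$
The hypotheses on $\Lambda$ imply $y_1\ge\dots\ge y_r\ge1$ throughout $Y$. By (1), the continuous map
$$y\longmapsto\Big(y_i\sqrt{\Lambda_i/\lambda_i(H_{\alpha(y)})}\Big)_{i\le r}$$
sends $Y$ into itself. By Brouwer's theorem it has a fixed point, at which $\lambda_i(H_{\alpha(y)})=\Lambda_i$ for all $i\le r$. ∎

Fixed point arguments are classical for inverse eigenvalue problems with a freely chosen diagonal scaling (Hadeler, 1969; Chu & Golub, 2005). Here the gains are constrained to multiply to $1$ along every input–output path. The spine is what makes $r$ of them independently adjustable.

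**Corollary 1.** *Any finitely many tunable minima of the same rank can be rescaled to have identical nonzero Hessian spectra. Hence any function of the nonzero spectrum that is invariant under rescaling depends, on tunable minima, only on the rank.*

*Proof.* Choose one list $\Lambda$ that is large enough and separated enough for all of the minima. ∎

The minima in Corollary 1 can generalize very differently. Take an interpolator with independent feature vectors as above, and a test distribution with finite second moments. Suppose a vector $w$ is orthogonal to the training features but not almost surely orthogonal to the test features. Replacing $\theta_K$ by $\theta_K+sw$ gives tunable global minima of rank $N$ whose squared test error tends to infinity with $s$. Each of them shares an entire Hessian spectrum with the original minimum, after both are rescaled.

**How many neurons are needed.** The second conclusion of Theorem 3 forces $|V|\ge r$. Indeed, $\alpha\mapsto(\lambda_i(H_\alpha))_{i\le r}$ is locally Lipschitz, so its image has measure zero if $|V|<r$.

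Conversely, every scalar-output architecture in Lemma 4 has a tunable minimum with $r=|V|-(K-2)$. Take the rigid minimum of that lemma and a spine with $k_0=1$, so that $|B|=|V|-(K-2)$. The edges outside $B$ connect every neuron to $o$, so no nonzero vector of $\Xi$ is supported on $B$. The rib columns of the Jacobian are thus independent. Keeping $|B|$ examples on which they remain independent gives the required minimum.

**Some separation is necessary.** Take one hidden layer of width two, positive weights with $\theta_1$ invertible, and two independent inputs with positive entries, labelled by the network. This minimum is tunable, and $J$ has positive entries. So $(G_\alpha)_{12}\ge c\operatorname{tr}G_\alpha$ for some $c>0$ independent of $\alpha$. It follows that $\lambda_1-\lambda_2\ge2c(\lambda_1+\lambda_2)$ after every rescaling.

### 4.3 Random subspace $\epsilon$-sharpness

A large Hessian does not by itself imply a large loss at a fixed distance, so this measure needs its own argument. We allow biases and several outputs, and we assume no differentiability.

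**Theorem 4.** *Let $L(\theta)=\sum_{j=1}^N\ell_j(f_\theta(x_j))$ with continuous $\ell_j\ge0$. Suppose that, at $\theta$, there are an example $i$ and a neuron $v\in V_{K-1}$ such that $\bar h_{K-2}(x_i)\ne0$ and*
$$\ell_i(b+\tau a_v)\to\infty\quad\text{as }\tau\to+\infty,\text{ uniformly for bounded }b.$$
*Let $\theta^\eta=T_\alpha\theta$, where $\alpha_v=\eta$ and $\alpha=1$ elsewhere. Then, for every $\zeta$ outside one hyperplane and every $\epsilon>0$,*
$$S_\epsilon(\theta^\eta,\zeta)\to\infty\qquad\text{as }\eta\to0.$$

*Proof.* Let $\bar h(s)$ be the value of $\bar h_{K-2}(x_i)$ at the parameter $\theta^\eta+s\zeta$. It is continuous in $s$ and independent of $\eta$. Exclude the hyperplane $\bar h(0)\cdot\zeta_{\to v}=0$. We can then fix a small $s$ of suitable sign, with $|s|\le\epsilon$, such that $c=s\,\bar h(s)\cdot\zeta_{\to v}>0$.

At $\theta^\eta+s\zeta$, the activation of $v$ on $x_i$ is
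$$c_\eta=\phi\big(\eta\,\bar h(s)\cdot\theta_{\to v}+c\big),$$
which tends to $c$. The output is $b_\eta+(c_\eta/\eta)a_v$ with $b_\eta$ bounded. Hence $L(\theta^\eta+s\zeta)\to\infty$, while $L(\theta^\eta)=L(\theta)$. ∎

For least squares, the hypothesis holds whenever $f_\theta$ is not constant on the training inputs. For cross-entropy, it holds whenever two examples with different labels are classified with positive margin. In that case some $a_v$ has different entries at those two labels, and we take the example whose label has the smaller entry.

Suppose the first column of $W$ gives probability zero to every hyperplane, as a Gaussian or uniformly random direction does. Almost sure divergence implies divergence in probability. So for any $\epsilon,M,\delta>0$, one equivalent parameter, *chosen before the subspace is drawn*, has random subspace sharpness above $M$ with probability at least $1-\delta$. This holds in every subspace dimension, including one.

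In the setting of Theorem 1, the two constructions can be combined. Since $a_v\neq 0$, decreasing $\alpha_v$ further lowers no gain outside the set $F$ of that proof. The eigenvalue bounds therefore persist.

## 5 Allowing biases and several outputs

### 5.1 The exact number of sharp directions

For a regular minimum of any network in Definition 3, define
$$\kappa=\#\{i:\sup_\alpha\lambda_i(H_\alpha)=\infty\},\qquad\nu=\#\{i:\inf_\alpha\lambda_i(H_\alpha)>0\}.$$
Because the eigenvalues are ordered, $\kappa$ is the largest number that can be made arbitrarily large together. Likewise, all but $\nu$ can be made arbitrarily small together.

For $S\subseteq V$, the *cut* $F_S$ is the set of edges with tail in $S\cup\{o\}$ and head outside $S$.

**Theorem 5.** *At every regular minimum,*
$$\kappa=\max_{S\subseteq V}\rho(E\setminus F_S),\qquad\nu=\min_{S\subseteq V}\rho(F_S).$$
*Moreover, $\lambda_{\kappa+1}(H_\alpha)\le\lambda_1(H)$ for every rescaling.*

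*Proof.* Call the maximum $\kappa'$ and the minimum $\nu'$. Given $S$ and $\beta\ge1$, set $\alpha_v=\beta^{-k}$ on $V_k\cap S$ and $\alpha_v=\beta^{K-k}$ on $V_k\setminus S$. Every edge outside $F_S$ has gain at least $\beta$. Letting $\beta\to\infty$ in Lemma 2(1) gives $\kappa\ge\kappa'$. Under the inverse rescaling, these edges have gain at most $1/\beta$, so Lemma 2(2) gives $\nu\le\nu'$.

Now let $\alpha$ be arbitrary. For $S=\{v:\alpha_v<1\}$, every edge of $F_S$ has gain at most $1$. Lemma 2(2) gives $\lambda_{\kappa'+1}(H_\alpha)\le\lambda_1(H)$, so $\kappa\le\kappa'$.

For $S=\{v:\alpha_v>1\}$, every edge of $F_S$ has gain at least $1$, and $F_S$ contains $\nu'$ independent columns. If $\nu'\ge1$, Lemma 2(1) bounds $\lambda_{\nu'}(H_\alpha)$ below by the least eigenvalue of any nonsingular principal submatrix of $H$. This bound is positive and independent of $\alpha$, so $\nu\ge\nu'$. ∎

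In a bias-free network each layer is a cut, and the inequality $\rho(E\setminus F)\ge r-|F|$ recovers the bound of Dinh et al. We also obtain $\nu\le\min_kn_k$. Every such minimum is thus equivalent to one with at most $\min_kn_k$ eigenvalues above any given positive threshold, in the spirit of the wide valleys of Chaudhari et al. (2017).

With biases and a scalar output, take $S=V\setminus Z$ as in Theorem 1. That proof shows that every column in $F_S$, except possibly that of the output bias, is spanned by the columns outside $F_S$. Hence $\kappa\ge r-1$ at every regular minimum. With two outputs, computing $\kappa$ is already NP-hard (Appendix B).

### 5.2 The optimal bound for each architecture

The worst case over minima without zero coordinates still has a closed form. For $0\le k\le K$, define
$$\sigma_k=\mathbb 1(\text{there are no biases and }k\le K-2),\qquad\tau_k=\mathbb 1(k\ge2),\qquad m_k=d_k-\sigma_k-\tau_k .$$
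Let $\Delta_0=d_K$ if there are biases and $\Delta_0=0$ otherwise. Put
$$\Delta=\Delta_0+\min_{1\le k\le K}m_{k-1}m_k .$$

**Theorem 6.** *Let $d_0,\dots,d_{K-1}\ge2$. Every regular minimum with no zero coordinate has $\kappa\ge r-\Delta$. For every such architecture, equality holds at a global minimum of some least squares problem.*

*Proof.* By Theorem 5 and Lemma 3, we have $r-\kappa\le\min_Sc(F_S)$, with equality at the rigid minima of Lemma 4. It remains to show that $\min_Sc(F_S)=\Delta$.

Put $s_k=|S\cap V_k|$, with $s_0=d_0$ and $s_K=0$. The parts of $F_S$ in different layers share no vertex except $o$, so their cycle ranks add. They are as follows.

- In layer $1$, each of $d_1-s_1$ neurons is joined to $o$ by $d_0+1-\sigma_0$ parallel edges.
- In a layer $1<k<K$, the part is complete bipartite with sides of sizes $s_{k-1}+1-\sigma_{k-1}$ and $d_k-s_k$.
- In layer $K$, each of $s_{K-1}$ neurons is joined to $o$ by $d_K$ parallel edges, and there are $\Delta_0$ loops.

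A complete bipartite graph with sides of sizes $a$ and $b$ has cycle rank $(a-1)_+(b-1)_+$. Therefore
$$c(F_S)=\Delta_0+\sum_{k=1}^Kp_{k-1}q_k,\qquad p_k=(s_k-\sigma_k)_+,\quad q_k=(d_k-s_k-\tau_k)_+ .$$
Here $p_0=m_0$ and $q_K=m_K$. For a hidden layer, $p_k+q_k\ge m_k\geq 0$, and every pair of nonnegative integers with sum $m_k$ occurs. The sum is nondecreasing in each variable, so we may assume $p_k+q_k=m_k$.

The sum is now affine in each $p_k$ separately. It is therefore minimized with every hidden layer of type $(p_k,q_k)=(m_k,0)$ or of type $(0,m_k)$. Layer $0$ has the first type and layer $K$ has the second. So some layer $k-1$ of the first type precedes a layer $k$ of the second, and this contributes $m_{k-1}m_k$. Switching type only once, at the best $k$, attains $\min_km_{k-1}m_k$. ∎

For a scalar output, $\Delta=0$ without biases and $\Delta=1$ with biases. For a bias-free network with $K\ge5$ and all widths equal to $d$, we get $\Delta=(d-2)^2$.

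## 6 Discussion

In the setting of Dinh et al. (2017), no nonzero Hessian eigenvalue is protected from rescaling. At tunable minima, which include the overparametrized interpolators of Section 4.2, the rank is the only feature of the spectrum that rescaling preserves. Restricting the perturbation to a random subspace offers no protection either. With biases or several outputs, some eigenvalues can be forced to stay bounded, and the cuts of the network determine how many.

These results have limits. The optimality statements concern rescalings, and some networks have further symmetries. Theorem 3 needs a scalar output and a rank condition, and Theorem 6 needs nonzero parameters. Measures that combine curvature with the weights to achieve invariance, or that minimize over rescalings, are unaffected. Corollary 1 shows that an invariant measure must use information beyond the spectrum at one point if it is to separate tunable minima of equal rank.

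## A Rigid minima

We prove Lemma 4. The idea of reading weights from the kinks of the prediction function follows Rolnick & Kording (2020). The oscillating maps below resemble those of Telgarsky (2016).

Write $z_v$ for the preactivation of $v$. An input $x$ is a *witness* for $v$ if:

- $z_v(x)=0$ and no other hidden preactivation vanishes at $x$;
- $\nabla_xz_v(x)\ne0$;
- every hidden layer has a neuron with positive activation at $x$.

We first construct a parameter with the following property.

> (∗) Every $v\in V_k$ has witnesses whose vectors $\bar h_{k-1}(x)$ span a hyperplane.

**Construction.** Set all biases to zero. For $d\ge2$, define
$$\gamma_d(s)=\big(\phi(s-1),\dots,\phi(s-d+1),\phi(d-s)\big)\in\mathbb R^d .$$
This vector is nonnegative, never zero, and affine in $s$ on each interval $[i,i+1]$. The vectors $\gamma_d(1),\dots,\gamma_d(d)$ are independent. Indeed, the first is a positive multiple of the last basis vector, and the first $d-1$ coordinates of the others form a unit triangular matrix.

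Let $\mathbf 1$ be the all-ones vector. For $k<K$ and a vector $\omega_k\in\mathbb R^{d_{k-1}}$ to be chosen, let the columns of $\theta_k$ be $\omega_k-j\mathbf 1$ for $1\le j<d_k$, followed by $d_k\mathbf 1-\omega_k$. The last layer is arbitrary. Put
$$\psi_k(s)=\frac{\gamma_{d_{k-1}}(s)\cdot\omega_k}{\gamma_{d_{k-1}}(s)\cdot\mathbf 1}.$$
On the input $\gamma_{d_0}(s_0)$, induction shows that $h_k$ is a positive multiple of $\gamma_{d_k}(s_k)$, where $s_k=\psi_k(s_{k-1})$. In particular, every hidden layer has an active neuron. Neuron $j$ of layer $k$ has preactivation
$$\pm(h_{k-1}\cdot\mathbf 1)(s_k-j).\tag{2}$$

For $1\le i\le d_{k-1}$, we require $\psi_k(i)<0$ when $i$ is odd and $\psi_k(i)>d_k$ when $i$ is even. By the independence above, this defines a nonempty open set of vectors $\omega_k$. On each $[i,i+1]$ with $1\le i<d_{k-1}$, the map $\psi_k$ is then a nonconstant ratio of affine functions with positive denominator. So it has nonzero derivative on $(i,i+1)$ and takes every value in $[1,d_k]$ there.

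We now treat $k=1,\dots,K-1$ in order. Choose $\omega_k$ in the open set so that $s_k\notin\{1,\dots,d_k\}$ at all inputs selected for earlier layers. This excludes finitely many affine hyperplanes. For each neuron $j$ of layer $k$ and each $1\le i<d_{k-1}$, choose $s_{k-1}\in(i,i+1)$ with $\psi_k(s_{k-1})=j$. If $k\ge2$, choose successive preimages $s_{k-2},\dots,s_0$ in $(1,2)$. Select the input $\gamma_{d_0}(s_0)$.

Each selected input is a witness. By (2), no earlier preactivation vanishes, because the earlier $s_l$ are not integers. In layer $k$ only that of neuron $j$ vanishes, and its derivative in $s_0$ is nonzero by the chain rule. Later preactivations are nonzero by the later choices of $\omega_l$.

For a fixed neuron, the $d_{k-1}-1$ vectors $h_{k-1}(x)$ are positive multiples of interior points of the consecutive segments $[\gamma_{d_{k-1}}(i),\gamma_{d_{k-1}}(i+1)]$. They are therefore independent. This proves (∗) without biases. With biases, add the witness $2x$ for one selected $x$. The resulting $d_{k-1}$ vectors $(h_{k-1},1)$ are independent, so (∗) holds again.

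**Perturbation.** By the implicit function theorem, each witness persists under small changes of $\theta$, and so does independence. We may thus assume that the coordinates of $\theta$ are algebraically independent over $\mathbb Q$. None of them is zero, and the hyperplane in (∗) is $\theta_{\to v}^\perp$.

Near $(\theta,x)$, where $x$ is a witness for $v$, the first output has the form $P+Q\,\phi(z_v)$. Here $P$, $Q$ and $z_v$ are polynomials in the parameters and the input. The factor $Q$ is the sum of the weight products over the active paths from $v$ to that output. There is at least one such path, and distinct paths give distinct monomials. Hence $Q(\theta)\ne0$.

**The kernel.** Let $U$ be the set of inputs at which no hidden preactivation vanishes. Consider the directions $\delta$ in parameter space such that
$$\partial_\delta f_\theta(x)=0\qquad\text{for all }x\in U.\tag{3}$$
Every vector of $\Xi$ satisfies (3). We show that no other vector does.

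Suppose $\delta$ satisfies (3) and vanishes on the layers before $k$, where $k<K$. Let $x$ be a witness for $v\in V_k$. Approaching $x$ from the side $z_v<0$ gives $\partial_\delta P=0$ at $x$. Approaching from the other side gives $\partial_\delta P+Q\,\partial_\delta z_v=0$ at $x$. Thus
$$0=\partial_\delta z_v(x)=\bar h_{k-1}(x)\cdot\delta_{\to v}.$$
By (∗), $\delta_{\to v}=t_v\theta_{\to v}$ for some scalar $t_v$. Subtracting $\xi(t)$, with $t$ supported on $V_k$, makes $\delta$ vanish on layer $k$ as well.

By induction, we may assume that $\delta$ is supported on the last layer. Then (3) says that an affine combination of the last hidden activations vanishes on $U$. Near a witness for $v\in V_{K-1}$, the activation of $v$ has a kink and all the others are affine. Its coefficient must therefore be zero. This holds for every $v$, so the constant term is zero too, and $\delta=0$.

The solution space of (3) is thus $\Xi$. By finite dimensionality, finitely many inputs $x_i\in U$ define the same space. With labels $y_i=f_\theta(x_i)$, the least squares Hessian is $J^\top J$ and its kernel is $\Xi$. ∎

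## B Counting sharp directions with two outputs

**Theorem 7.** *Computing $\kappa$ is NP-hard, even at least squares global minima of bias-free networks with one hidden layer, two outputs and weights in $\{-1,1,2\}$.*

*Proof.* We reduce from minimum set cover, which is NP-hard (Karp, 1972). Let $C_1,\dots,C_m$ be nonempty sets with finite union $\Omega$. Put $N=(2m+1)|\Omega|$. The inputs $x_i$ are the standard basis vectors of $\mathbb R^N$, indexed by pairs $i=(w,l)$ with $w\in\Omega$ and $1\le l\le2m+1$.

Use $m$ hidden neurons. The weight from $(w,l)$ to neuron $j$ is $1+\mathbb 1(l=j)$ if $w\in C_j$, and $-1$ otherwise. Set every $a_j=(1,1)$, and label the inputs by the network.

Let $\varphi_j\in\mathbb R^N$ list the activations of neuron $j$. These vectors are independent: for $w\in C_j$, the difference between coordinates $(w,j)$ and $(w,2m+1)$ is $1$ on $\varphi_j$ and $0$ on the others.

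In the Jacobian, the incoming edges of neuron $j$ span the vectors $x_{(w,l)}\otimes(1,1)$ with $w\in C_j$. Its outgoing edges span $\varphi_j\otimes\mathbb R^2$. Hence $r=N+m$.

The set $E\setminus F_S$ consists of the incoming edges of $S$ and the outgoing edges of $V\setminus S$. If the sets indexed by $S$ cover $\Omega$, its rank is $N+m-|S|\ge N$. Otherwise, its rank is at most $N-(2m+1)+2m<N$. By Theorem 5, $r-\kappa$ is the size of a smallest cover. ∎
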